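# Randomized Coverage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coverage games of Kupferman and Shenwald, a coverer operates several agents against a single strategy of a disruptor. She wins if each of her objectives, which are all Büchi or all co-Büchi, is satisfied by some agent. These games are undetermined. We ask what happens when the players may mix their strategies.

Mixing does not restore determinacy: with two agents, the upper value can be 1 while the lower value is arbitrarily close to 0. If the coverer has no covering strategy, she cannot win almost surely, and she cannot approach probability 1 with agents that randomize independently. With shared randomness she sometimes can, by hiding the moment at which her agents part. We characterize the games with lower value 1 and those with upper value 1, and prove both problems PSPACE-complete. For three agents the first problem is $\Sigma_2^P$-complete, and for a fixed number of objectives it is PTIME-complete. In contrast, it is undecidable whether the coverer can guarantee a probability above $1/2$, and whether a game has a value, already for two agents and a fixed number of objectives.

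## Introduction

The interaction between a reactive system and its environment is commonly modeled by a *two-player game* on a graph. With $\omega$-regular objectives, one of the players has a winning strategy [BL69], and so neither has a reason to toss coins.

Kupferman and Shenwald [KS26] introduced *coverage games* (CGs). There, *Coverer* operates $k$ agents, each moving its own token, and *Disruptor* responds to all of them with one strategy. Coverer has a set $\beta$ of objectives, and each has to be satisfied in at least one of the $k$ plays. For Büchi and co-Büchi objectives, deciding whether Coverer wins is PSPACE-complete, and deciding whether Disruptor wins is $\Sigma_2^P$-complete. The two problems are not complementary, since there are CGs that neither player wins.

The classical remedy for undeterminacy is to let the players draw their strategies at random. We ask what this does to CGs. Probabilistic game graphs are among the extensions suggested in [KS26], but here the game stays unchanged and only the strategies are mixed. We know of no earlier study of this question. The *lower value* of a CG is the probability of coverage that Coverer can approach when she announces her distribution first. The *upper value* is the one she can approach when Disruptor announces first.

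The main feature of the setting is that Disruptor's strategy depends on the history of a token, but not on how many tokens share this history. A move that defeats a lone agent may lose against a group. For example, an environment may be able to divert a patrol to a zone that two robots can cover and one cannot. If the robots part in a secretly chosen round, the environment is unlikely to divert them at the right time.

We obtain three groups of results.

First, we show what mixing does not achieve. CGs need not have a value. Winning with probability 1 requires a covering strategy. So does winning *limit-surely*, that is, with probability arbitrarily close to 1, when the agents toss private coins.

Second, we solve the value-1 problems for agents with shared coins. A covering strategy decomposes its objectives at a single vertex, called a *fork* [KS26]. We show that limit-sure strategies decompose them at *junctions*. These are sets of recurring vertices, from which the agents leave at different times. When the lower value is 1, already $k-1$ shared random numbers in $\{1,\ldots,N\}$ bring the error down to $(k-1)|V|/N$, where $V$ is the set of vertices. Upper value 1 has a different characterization, which reflects the ability of Coverer to predict the limit behavior of a known distribution.

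Third, we show that exact quantitative questions are undecidable for two agents and a fixed number of objectives. For such games, both problems of [KS26] are in PTIME.

| Problem | General | Fixed $k$ | Fixed $\lvert\beta\rvert$ |
|---|---|---|---|
| Almost-sure; limit-sure with private coins (Ths. 2.4, 2.5) | PSPACE | NP | PTIME |
| Lower value 1 (Ths. 4.1–4.3) | PSPACE | $\Sigma_2^P$ | PTIME |
| Upper value 1 (Th. 4.1) | PSPACE | left open | left open |
| Positive value (Th. 2.2) | $\Pi_2^P$ | co-NP (Büchi), $\Pi_2^P$ (co-Büchi) | PTIME |
| Value above $1/2$; existence of a value (Ths. 5.2, 5.3) | undecidable | undecidable | undecidable |

*Table 1. The problems are complete for the listed classes. For fixed $k$, hardness uses three agents in the second row and two elsewhere. The first and fourth rows combine our equivalences with the bounds of [KS26].*

The distinction between sure, almost-sure, and limit-sure winning comes from concurrent games, and Example 1.1 below resembles the hide-or-run game discussed in [AHK07]. Infinite games without a value are classical [SW57, Shm11]. The closest recent work is on *team games* [BHM+26a, BHM+26b], where several agents jointly move one token. There, shared randomness turns the team into a single player, and the difficulty lies in private randomness, for which limit-sure reachability is NP-complete. For limit-sure winning in CGs, it is shared randomness that creates a new problem.

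Value 1 is undecidable for probabilistic automata [GO10], and is PSPACE-complete for multiple-environment MDPs [CDRS25]. In the latter, a controller uses end components to learn one of finitely many environments. In our setting there is no finite list of environments, and Disruptor may change her behavior arbitrarily late.

Technically, the main step is to show that junctions capture all limit-sure strategies. For this, Disruptor has to defeat several correlated groups of agents at once, without knowing when they parted. The undecidability proof starts from a theorem of Rote on probabilistic automata [Rot25]. It borrows two ideas: forcing exact probabilities by the threat of deviations, as done for Nash equilibria in [UW11], and simulating chance by a jointly controlled lottery [AM95, CDGH10]. What CGs add is that two agents can compare the answers of one strategy after two different histories.

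## 1. Preliminaries

### 1.1. Coverage games

A *game graph* $G=\langle V_1,V_2,v_0,E\rangle$ is a finite directed graph on $V=V_1\cup V_2$, with initial vertex $v_0$, in which every vertex $v$ has a nonempty set $\mathsf{succ}(v)$ of successors. Player 1 (Coverer) owns $V_1$, and Player 2 (Disruptor) owns $V_2$. Let $n=|V|$ and $[k]=\{1,\ldots,k\}$. A *sink* is a vertex whose only successor is itself. Strongly connected components (SCCs) are maximal, and a vertex on no cycle forms a trivial SCC.

A *history* is a finite path from the initial vertex, and a *play* is an infinite one. The vertices that a play $\rho$ visits infinitely often form the set $\mathit{inf}(\rho)$. A *strategy* of Player $i$ maps each history that ends in $V_i$ to a successor of its last vertex. Its *residual* after a history $h$ is the strategy it induces from the last vertex of $h$. Strategies $g$ and $f$ of the two players generate the play $\mathsf{outcome}(g,f)$.

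We use three standard facts about two-player games. Games with $\omega$-regular objectives are determined with finite-memory strategies [BL69]. A player who wins with a Rabin objective has a memoryless winning strategy, and Muller games over a fixed number of vertex labels can be solved in polynomial time [Zie98].

A CG is a tuple $\mathcal G=\langle G,k,\beta\rangle$, where $k\ge1$ and $\beta$ consists of $m\ge1$ subsets of $V$. For $D\subseteq V$, let $\mathsf{sat}(D)$ be the set of all $\alpha\in\beta$ with $\alpha\cap D\neq\emptyset$ in a *Büchi* CG, and with $\alpha\cap D=\emptyset$ in a *co-Büchi* CG. A play $\rho$ satisfies the objectives in $\mathsf{sat}(\rho)=\mathsf{sat}(\mathit{inf}(\rho))$. All our results hold for both types.

A *pure strategy* of Coverer is a tuple $F=\langle g_1,\ldots,g_k\rangle$ of strategies of Player 1. A pure strategy of Disruptor is a single strategy $f$ of Player 2. A group $A\subseteq[k]$ of agents *misses* $\alpha$ if no play $\mathsf{outcome}(g_i,f)$ with $i\in A$ satisfies $\alpha$. It *covers* $T\subseteq\beta$ if it misses no objective in $T$. The strategy $F$ is *covering* if its agents cover $\beta$ against every $f$. The strategy $f$ is *disrupting* if no $F$ covers $\beta$ against it.

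### 1.2. Mixed strategies

A *mixed strategy* is a Borel probability measure on the pure strategies of a player, with the product topology. We write $\mu$ for those of Coverer and $\nu$ for those of Disruptor. The players draw $F$ and $f$ independently, and all agents face the same $f$. The agents may be correlated. If $\mu$ is a product of $k$ measures, one for each agent, we call it *private*. The *lower* and *upper values* are
$$\underline{\mathrm{val}}(\mathcal G)=\sup_\mu\inf_f\Pr[\beta\text{ is covered}],\qquad \overline{\mathrm{val}}(\mathcal G)=\inf_\nu\sup_F\Pr[\beta\text{ is covered}].$$
By Fubini's theorem, mixing the inner strategy changes nothing, and $\underline{\mathrm{val}}\le\overline{\mathrm{val}}$. The game *has a value* if the two are equal.

Consider the CG on $G$ that starts in $v$ and has $j\ge1$ agents and objectives $T\subseteq\beta$. We write

- $\mathsf{Sure}(v,j,T)$ if it has a covering strategy,
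- $\mathsf{Low}(v,j,T)$ if its lower value is 1, and
- $\mathsf{Up}(v,j,T)$ if its upper value is 1.

Each predicate implies the next. All three hold for $T=\emptyset$, and are preserved when $T$ shrinks.

### 1.3. Colored games

We describe two-agent CGs by colors. Give each SCC at most one color, and fix a symmetric irreflexive *matching* relation on the colors. A play gets the color, if any, of the SCC in which it ends.

For every two colors $x,y$ that do not match, including $x=y$, let $B_{xy}$ be the set of vertices that have a color outside $\{x,y\}$. We take the Büchi objectives $B_{xy}$, or the equivalent co-Büchi objectives $V\setminus B_{xy}$. A play violates the objective of $x,y$ iff it is uncolored or has color $x$ or $y$. Hence no single play satisfies all the objectives, and *two plays cover them iff they have matching colors*.

**Example 1.1.** Consider a cycle $c\to d\to c'\to d'\to c$, where $c,c'\in V_1$, $d,d'\in V_2$, and $c$ is initial. There are edges from $c$ and $c'$ to sinks $x$ and $x'$, respectively. Both $d$ and $d'$ have an edge to $w\in V_1$, whose successors are sinks $y$ and $y'$. Only the sinks are colored, and the matching pairs are $\{x,x'\}$ and $\{y,y'\}$.

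There is no covering strategy. Let Disruptor stay on the cycle. If the agents never part, they lose. If they do, then one has just entered $x$ or $x'$, and the other is at $d$ or $d'$. They then lose to the strategy that moves to $w$ after this history.

Now let the agents share a uniform $t\in[N]$. They stay together until the $t$-th visit to $c$. There, one moves to $x$, and the other heads for $x'$. If they are sent to $w$ earlier, they take $y$ and $y'$. A strategy of Disruptor defeats at most one value of $t$, so the lower value is 1. ∎

## 2. Properties of Randomized Coverage Games

In this section we show that the two values may be far apart. We then identify the questions about mixed strategies that reduce to questions about pure ones.

### 2.1. CGs need not have a value

Intuitively, Coverer can outwait a known distribution of Disruptor, and Disruptor can outwait a known distribution of Coverer.

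**Theorem 2.1.** *For every $r\ge2$, there is a two-agent CG with lower value $1/r$ and upper value 1.*

*Proof.* The graph has $r$ levels. Level $i$ consists of $c_i\in V_1$, $d_i\in V_2$, and a sink $s_i$. The successors of $c_i$ are $d_i$ and $s_i$. Those of $d_i$ are $c_i$ and, if $i<r$, also $c_{i+1}$. The game starts in $c_1$. Every SCC has its own color, and that of $\{c_i,d_i\}$ matches only that of $s_i$.

A strategy $f$ determines one play that avoids the sinks, and this play has a final level. Coverer wins iff one agent follows this play forever and the other leaves it in its final level.

Fix $\nu$, and let one agent leave after $2t$ moves. The probability that the level changes later tends to 0 as $t$ grows. Thus, the upper value is 1. If instead one agent picks $i\in[r]$ uniformly and leaves at its first visit to $c_i$, Coverer wins with probability $1/r$ against every $f$.

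Now fix $\mu$ and $\delta>0$. We define histories $h_1=c_1,h_2,\ldots,h_r$, each extending the previous one, where $h_i$ ends with its first visit to $c_i$. Let $f_i$ follow $h_i$ and then stay in level $i$. Let $p_i$ be the probability that, against $f_i$, the first move to a sink is made in level $i$. Coverer wins against $f_i$ with probability at most $p_i$.

Let $h_{i+1}$ stay in level $i$ for so long that, along $h_{i+1}$, the first move to a sink is made in level $i$ with probability at least $p_i-\delta$. Against $f_r$, the events for the different levels are disjoint, so $\sum_i p_i\le1+r\delta$. Hence $p_i\le1/r+\delta$ for some $i$. ∎

The lower value in Theorem 2.1 cannot be pushed to 0.

**Theorem 2.2.** *If Disruptor has a disrupting strategy, both values are 0. Otherwise, both are at least $2^{-k2^m}$.*

*Proof.* The first claim is immediate. For the second, call $\mathcal A\subseteq2^\beta$ *enforceable* if Player 1 has a strategy $g_{\mathcal A}$ that ensures $\mathsf{sat}(\rho)\in\mathcal A$. Each agent independently draws a uniform enforceable $\mathcal A$ and follows $g_{\mathcal A}$.

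Given $f$, let $\mathcal R$ consist of the sets $\mathsf{sat}(\mathsf{outcome}(g_{\mathcal A},f))$. Since $\mathcal R$ meets every enforceable family, its complement is not enforceable. By determinacy, Player 2 has a strategy that ensures $\mathsf{sat}(\rho)\in\mathcal R$. This strategy is not disrupting, so $\beta$ is a union of $k$ members of $\mathcal R$. The agents draw the corresponding families with probability at least $2^{-k2^m}$. ∎

### 2.2. Almost-sure coverage and private coins

For $C\subseteq V$, let $C^+$ consist of $C$ and the successors of the vertices in $C\cap V_1$. Each $u\in C^+$ has an *anchor* in $C$. This is $u$ itself if $u\in C$, and a fixed predecessor of $u$ in $C\cap V_1$ otherwise.

Fix $k$ and $T$, and let $\mathsf P\in\{\mathsf{Sure},\mathsf{Low}\}$. A set $C$ is a *$\mathsf P$-junction* if there are $l\ge2$ triples $(u_i,k_i,T_i)$ such that
$$u_i\in C^+\text{ and }\mathsf P(u_i,k_i,T_i)\text{ for all }i,\qquad \sum_i k_i=k,\qquad \bigcup_iT_i=T.$$
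We call these triples a *decomposition* at $C$. Supersets of junctions are junctions. A vertex $w$ is a *$\mathsf P$-fork* if $\{w\}$ is a $\mathsf P$-junction. The $\mathsf{Sure}$-forks are a slight variant of the forks of [KS26], and the next lemma is essentially one direction of Theorem 3.5 there.

**Lemma 2.3.** *If $\mathsf{Sure}(v,k,T)$ fails, then Disruptor has a finite-memory strategy $\sigma$ from $v$ such that every play consistent with $\sigma$ avoids the $\mathsf{Sure}$-forks and violates an objective in $T$.*

*Proof.* Otherwise, Player 1 has a strategy that visits a $\mathsf{Sure}$-fork or satisfies all of $T$. The agents cover $T$ by following it together, and using a decomposition if they reach a fork. ∎

**Theorem 2.4.** *If a mixed strategy covers $\beta$ with probability 1 against every $f$, then Coverer has a covering strategy.*

*Proof.* There are countably many finite-memory strategies, so some pure $F$ covers $\beta$ against all of them. It thus suffices to prove the following by induction on $k$: if $\mathsf{Sure}(v,k,T)$ fails, then every $F$ fails to cover $T$ against some finite-memory strategy.

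Take $\sigma$ from Lemma 2.3. If the agents never part against $\sigma$, we are done. Otherwise, they first part after a history $h$, with a group $A_u$ moving to $u$, for at least two vertices $u$. Let $T_u\subseteq T$ consist of the objectives that the residuals of $A_u$ after $hu$ miss against no finite-memory strategy. By induction, $\mathsf{Sure}(u,|A_u|,T_u)$ holds.

Since $h$ does not end in a $\mathsf{Sure}$-fork, some $\alpha\in T$ is in no $T_u$. Disruptor follows $h$, and after each $hu$ uses a finite-memory strategy that makes $A_u$ miss $\alpha$. ∎

In Example 1.1, the agents share the number $t$. Intuitively, if they choose their times independently, there is a moment at which one has already left with substantial probability, while the other is still there with substantial probability. The next proof finds such a moment in every CG.

**Theorem 2.5.** *If for every $\delta>0$ some private strategy covers $\beta$ with probability at least $1-\delta$ against every $f$, then Coverer has a covering strategy.*

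*Proof.* Let $\varepsilon_1=1/m$ and $\varepsilon_k=2^{-m}(\varepsilon_{k-1}/2n)^k$. We prove by induction on $k$ that if $\mathsf{Sure}(v,k,T)$ fails, then for every private $\mu$ there are $f$ and $\alpha\in T$ such that the agents miss $\alpha$ with probability at least $\varepsilon_k$. Take $\sigma$ from Lemma 2.3. For $k=1$, we use $f=\sigma$.

Let $k\ge2$ and $\varepsilon=\varepsilon_{k-1}$. Consider a group $A$ of fewer than $k$ agents and a history $h$ that ends in $u$. Conditioned on the strategies of $A$ being consistent with $h$, their residuals are still independent. Call $\alpha\in T$ *reliable* for $A$ after $h$ if no strategy of Disruptor makes these residuals miss $\alpha$ with probability at least $\varepsilon$. By induction, the set $R$ of reliable objectives satisfies $\mathsf{Sure}(u,|A|,R)$.

Let $p_i(h)$ be the probability that the strategy of Agent $i$ is consistent with $h$. If $h$ ends in $V_1$, fix for each $i$ a *favorite* successor $u$, with $p_i(hu)\ge p_i(h)/n$. Build histories $h_0=v,h_1,\ldots$ by following $\sigma$ in $V_2$ and the common favorite in $V_1$. Stop when some $p_i(h_t)$ is below $1/2$ or the favorites disagree. Throughout, $p_i(h_t)\ge1/2n$ for all $i$. There are three cases.

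*The process never stops.* With probability at least $2^{-k}$, all agents follow the resulting play, which violates some $\alpha\in T$.

*All $p_i(h_t)$ are at least $1/2$, and the favorites disagree.* Group the agents by their favorites. As $h_t$ does not end in a $\mathsf{Sure}$-fork, some $\alpha\in T$ is reliable for no group after its favorite move. Disruptor follows $h_t$ and plays against $\alpha$ in each branch. The agents miss $\alpha$ with probability at least $(\varepsilon/2n)^k$.

*Some $p_i(h_t)$ is below $1/2$.* An *exit* is a history $h_su\ne h_{s+1}$, where $s<t$, the history $h_s$ ends in $V_1$, and $p_i(h_su)>0$. The values of $p_i$ on the exits sum to more than $1/2$. Label each exit by its last vertex and by the reliable set of Agent $i$ after it. Some label $(u,R)$ has total probability at least $2^{-m}/2n$.

Let $h_su$ be the last exit with this label, and let $R'$ be the reliable set of the other $k-1$ agents after $h_{s+1}$. As $h_s$ does not end in a $\mathsf{Sure}$-fork, there is $\alpha\in T\setminus(R\cup R')$. Disruptor follows $h_{s+1}$. After each exit labeled $(u,R)$, she plays to make Agent $i$ miss $\alpha$. After $h_{s+1}$, she plays to make the others miss it. None of these histories extends another, so this is a strategy. By independence, all agents miss $\alpha$ with probability at least
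$$\frac{2^{-m}\varepsilon}{2n}\cdot\frac{\varepsilon}{(2n)^{k-1}}\ \ge\ \varepsilon_k.\qquad∎$$

## 3. Characterizing Value 1

### 3.1. The lower value

From now on, junctions and forks are $\mathsf{Low}$-junctions and $\mathsf{Low}$-forks. Note that they are defined by games with fewer than $k$ agents. For a memoryless strategy $\sigma$ of Disruptor, let $G^v_\sigma$ be the graph obtained by keeping only the edges of $\sigma$ out of $V_2$, and only the vertices that are then reachable from $v$.

**Theorem 3.1.** *For all $v$, $k$, and $T$, the following are equivalent.*

- **(C1)** *$\mathsf{Low}(v,k,T)$ holds.*
- **(C2)** *Player 1 wins from $v$ the two-player game in which a play $\rho$ is winning if it visits a fork, or $\mathit{inf}(\rho)$ is a junction, or $T\subseteq\mathsf{sat}(\rho)$.*
- **(C3)** *For every memoryless $\sigma$, some SCC of $G^v_\sigma$ is a junction, or some play in $G^v_\sigma$ satisfies all of $T$.*

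*If they hold, then for every $N$, Coverer has a strategy that uses at most $k-1$ independent uniform numbers in $[N]$ and fails with probability at most $(k-1)n/N$ against every $f$.*

Intuitively, the agents cannot tell whether a junction they have just seen will recur. However, each vertex is visited for the last time at most once, so a bet placed at a random time is rarely wrong.

*Proof.* We use induction on $k$. Together with the theorem, we prove that there is $\varepsilon_k>0$, depending only on $k,n,m$ and nonincreasing in $k$, such that the failure of (C3) implies the following.

> $(*)$ For every $\mu$ and $\delta>0$, there is $\nu$ such that every $F$ outside a set of $\mu$-measure at most $\delta$ fails to cover $T$ against $\nu$ with probability at least $\varepsilon_k$.

By Fubini's theorem, $(*)$ bounds the lower value by $1-\varepsilon_k$. So this also proves that (C1) implies (C3).

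**(C3) implies (C2).** Assume that Player 2 wins the game in (C2). Turn the forks into sinks, keeping the family of junctions unchanged. Her objective is then that, for some non-junction $D$ and some $\alpha\in T$, the play eventually stays in $D$ and violates $\alpha$. This is a Rabin objective, so she has a memoryless winning strategy $\sigma$.

The graph $G^v_\sigma$ contains no fork, and none of its plays satisfies all of $T$. Each of its nontrivial SCCs is $\mathit{inf}(\rho)$ for one of its plays $\rho$, and so is not a junction. Thus, (C3) fails.

**(C2) implies (C1) and the error bound.** Let $g$ be a winning strategy. If $k=1$, there are no junctions, and $g$ is covering. Let $k\ge2$. Fix a decomposition at every junction, and for each of its triples take the strategy given by the induction hypothesis.

Cut a play into consecutive *phases*, where a phase ends as soon as the set of vertices visited in it is a junction. The agents draw a uniform $t\in[N]$ and follow $g$ together.

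- If they visit a fork $w$ while phase $t$ has not yet passed, they immediately use the decomposition at $\{w\}$.
- Otherwise, when phase $t$ ends with the vertex set $C$, they form groups according to the decomposition at $C$. Group $i$ keeps following $g$ until its next visit to the anchor of $u_i$. It then moves to $u_i$, if it is not already there, and starts its strategy for $(u_i,k_i,T_i)$.

The groups use numbers independent of $t$. In total, there are at most $1+\sum_i(k_i-1)\le k-1$ numbers.

Fix $f$ and let $\rho=\mathsf{outcome}(g,f)$. Since all agents face $f$, each group follows $\rho$ until it starts its own strategy. Suppose that $\rho$ visits no fork and has fewer than $t$ complete phases. Then $\mathit{inf}(\rho)$ is not a junction, so $\rho$ satisfies all of $T$.

In the remaining cases, every group reaches its anchor, unless phase $t$ contains the last visit of $\rho$ to some vertex. At most $n$ phases contain such a visit. Given $t$, each group starts after a fixed history, and so faces a fixed residual of $f$. By the union bound, the probability of failure is at most
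$$\frac nN+\frac{(k-2)n}{N}=\frac{(k-1)n}N.$$

**The failure of (C3) implies $(*)$.** Let $\sigma$ witness the failure. For $k=1$, take $\nu=\sigma$ and $\varepsilon_1=1$. Let $k\ge2$, and fix $\mu$ and $\delta$. Choose $H$ so large that, with probability at least $1-\delta/2$, the agents playing against $\sigma$ either never part or part within the first $H$ moves.

For an SCC $C$ of $G^v_\sigma$, a *$C$-checkpoint* is a history in $G^v_\sigma$ of at most $H$ moves whose penultimate vertex is in $C$, and which either ends outside $C$ or has exactly $H$ moves. There are finitely many checkpoints. A path never returns to an SCC it has left, so no $C$-checkpoint extends another.

Consider a checkpoint $h$ ending in $u$, a nonempty $A\subsetneq[k]$, and $T'\subseteq T$ such that $\mathsf{Low}(u,|A|,T')$ fails. By induction, $(*)$ applies to the distribution under $\mu$ of the residuals of $A$ after $h$. We get a strategy $\nu_{h,A,T'}$ against which these residuals fail to cover $T'$ with probability at least $\varepsilon_{k-1}$, unless $F$ is in an exceptional set. We choose the finitely many exceptional sets to have total measure at most $\delta/2$. Let $\nu_h$ be the uniform mixture of the at most $2^{k+m}$ strategies $\nu_{h,A,T'}$, or any strategy if there are none.

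Let $\nu_C$ follow $\sigma$ and, after each $C$-checkpoint $h$, switch to an independent sample of $\nu_h$. Let $\nu$ be the uniform mixture of $\sigma$ and all the $\nu_C$. Put
$$\theta=\frac{\varepsilon_{k-1}}{m2^{k+m}},\qquad \varepsilon_k=\frac{\theta^k}{n+1}.$$

Consider a non-exceptional $F$. If its agents never part against $\sigma$, then $F$ loses to $\sigma$, which has weight at least $1/(n+1)$. Assume that they first part within $H$ moves, at a vertex of the SCC $C$. Then the play of each agent against $\sigma$ has exactly one $C$-checkpoint as a prefix, and this prefix includes the parting move. Grouping the agents by their checkpoints thus gives at least two groups.

Each of these checkpoints ends in $C^+$. Indeed, $C$ contains a vertex of $V_1$. So if it also contains some $w\in V_2$, it is nontrivial and contains $\sigma(w)$.

For a group $A$ whose checkpoint $h$ ends in $u$, let $T_A\subseteq T$ consist of the objectives that its residuals miss against $\nu_h$ with probability less than $\theta$. They fail to cover $T_A$ with probability less than $m\theta=\varepsilon_{k-1}/2^{k+m}$. By the choice of $\nu_h$, this implies $\mathsf{Low}(u,|A|,T_A)$.

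Since $C$ is not a junction, some $\alpha\in T$ is in no $T_A$. The samples at different checkpoints are independent, so against $\nu_C$ all groups miss $\alpha$ with probability at least $\theta^k$. Hence $F$ fails against $\nu$ with probability at least $\varepsilon_k$. ∎

### 3.2. The upper value

When Coverer knows $\nu$, she can also predict that certain moves will never be made again. She may then rely on agents that stay forever in the recurring part of the graph, as in Theorem 2.1.

A *region* is a set $W\subseteq V$ such that $\mathsf{succ}(w)\subseteq W$ for all $w\in W\cap V_2$. We need two kinds of subsets.

- A *pocket* of $W$ is a nonempty $C\subseteq W$ such that $\mathsf{succ}(w)\cap C\ne\emptyset$ for all $w\in C\cap V_2$, and $\mathsf{succ}(w)\cap W\subseteq C$ for all $w\in C\cap V_1$.
- A *haven* of $C$ is a nonempty $D\subseteq C$ such that $\mathsf{succ}(w)\cap D\ne\emptyset$ for all $w\in D\cap V_1$, and $\mathsf{succ}(w)\cap C\subseteq D$ for all $w\in D\cap V_2$.

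Fix $k$ and $T$. A pocket $C$ is *good* if the agents can be partitioned into groups, with sets $T_i$ whose union is $T$, so that every group is of one of two kinds:

- a *leaving* group has $k_i<k$ agents, and $\mathsf{Up}(u_i,k_i,T_i)$ holds for some $u_i\in C^+$;
- a *staying* group is a single agent, and $T_i\subseteq\mathsf{sat}(D)$ for some haven $D$ of $C$.

**Theorem 3.2.** *$\mathsf{Up}(v,k,T)$ holds iff $v$ belongs to a region all of whose pockets are good.*

*Proof.* For the first direction, let $W=\{w:\mathsf{Up}(w,k,T)\}$, which is a region. Assume that a pocket $C$ of $W$ is not good.

There is $\varepsilon>0$ such that, for every triple $(u,j,T')$ with $j\le k$ that fails $\mathsf{Up}$, some mixed strategy makes every pure strategy fail with probability at least $\varepsilon$. Let $\nu_u$ be the uniform mixture of the at most $k2^m$ strategies so chosen for $u$, and let $\theta=\varepsilon/(mk2^m)$.

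Start from a vertex of $C$. While the history is inside $C$, Disruptor picks a uniform successor in $C$, independently for different histories. After a history that leaves $C$ for the first time, to a vertex $u$, she follows an independent sample of $\nu_u$. Note that $u\in C^+\setminus W$.

Fix $F$, and condition on the choices made inside $C$. Almost surely, $\mathit{inf}(\rho)$ is a haven of $C$ for the play $\rho$ of every agent that stays in $C$. Group the other agents by the history with which they leave. For a group $A$ that leaves to $u$, let $T_A\subseteq T$ consist of the objectives it misses against $\nu_u$ with probability less than $\theta$. As in the previous proof, $\mathsf{Up}(u,|A|,T_A)$ holds.

Some $\alpha\in T$ is in no $T_A$ and is satisfied by no agent that stays. If all agents leave in one group, this is because $u\notin W$. Otherwise, it is because $C$ is not good. So every $F$ fails with probability at least $\theta^k$, contradicting $C\subseteq W$.

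For the second direction, let $W\ni v$ be a region whose pockets are good, and fix $\nu$ and $\varepsilon>0$. We first define a pure strategy $g$ that explores $W$. It stops if it reaches a *dead end*, namely a vertex of $V_1$ with no successor in $W$. The strategy handles two kinds of *tasks*.

- Every edge from a vertex $w\in W\cap V_1$ into $W$ is a task. It is enabled at $w$, and is completed by taking the edge.
- Every nonempty $D\subseteq W$ in which each vertex of $V_1$ has a successor in $D$ is a task, enabled in $D$. Fix a memoryless $g_D$ that picks such successors. An execution of the task that begins after a history $h$ follows $g_D$. It is completed when the token leaves $D$, or after $t(h,D)\ge1$ moves.

Call $f$ *tame* if, for all $h$ and $D$, the continuation of $h$ by $g_D$ and $f$ leaves $D$ either within $t(h,D)$ moves or never. For each pair $(h,D)$, the probability of a violation tends to 0 as $t(h,D)$ grows. There are countably many pairs, so we can choose these numbers so that $f$ is tame with probability at least $1-\varepsilon$.

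The strategy $g$ keeps the tasks in a queue, and always executes the first enabled one, abandoning the current execution if necessary. A completed task goes to the back.

Every task that is enabled infinitely often is completed infinitely often. Indeed, the tasks that are completed finitely often eventually form a fixed prefix of the queue. If one of them is enabled infinitely often, then the first such task is eventually executed without interruption, a contradiction.

Let $\rho=\mathsf{outcome}(g,f)$. Let $C(f)=\{w\}$ if $\rho$ stops at a dead end $w$, and $C(f)=\mathit{inf}(\rho)$ otherwise. By the above, $C(f)$ is a pocket. It is a measurable function of $\rho$ with finitely many values. Hence there are $H$ and a pocket $\hat C$, determined by the first $H$ moves of $\rho$, such that $\Pr[\hat C\ne C(f)]\le\varepsilon$.

The agents follow $g$ for $H$ moves, or until it stops. They then form the groups that witness that $\hat C$ is good, and proceed as follows.

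- A leaving group follows $g$ until it is at the anchor of $u_i$, and moves to $u_i$ if it is not already there. Conditioned on $f$ being consistent with the history of the group, the residual of $f$ is a mixed strategy from $u_i$. The group plays a pure reply that fails to cover $T_i$ with conditional probability at most $\varepsilon$.
- In a Büchi CG, a staying agent follows $g$ forever.
- In a co-Büchi CG, a staying agent with haven $D$ follows $g$ until an execution of the task $D$ is completed without leaving $D$. It then follows $g_D$ forever.

Assume that $f$ is tame and $\hat C=C(f)$. Then every leaving group reaches its anchor. If there is a staying agent with haven $D$, then $\rho$ is infinite, since a dead end is in no haven. In the Büchi case, this agent satisfies $\mathsf{sat}(\hat C)\supseteq\mathsf{sat}(D)$.

In the co-Büchi case, the task $D$ is completed infinitely often. Once $\rho$ is confined to $\hat C$, its executions do not leave $D$, as $D$ is a haven. So the agent switches to $g_D$, and by tameness it remains in $D$ and satisfies $\mathsf{sat}(D)$.

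Thus, $T$ is covered with probability at least $1-(k+2)\varepsilon$. ∎

## 4. The Complexity of the Value-1 Problems

We first treat the general case, and then fix the number of agents or of objectives. CGs with $k\ge m$ are determined and can be solved in polynomial time [KS26, Lemma 2.1]. So in the upper bounds we may assume that $k<m$.

**Theorem 4.1.** *Deciding whether a CG has lower value 1 is PSPACE-complete, and so is deciding whether it has upper value 1.*

*Proof.* For the lower value, we check (C3) by enumerating memoryless strategies, SCCs, and decompositions. For the upper value, we enumerate regions, pockets, and witnesses of goodness. All these objects have polynomial size, and recursive calls have fewer agents. So both algorithms use polynomial space.

For hardness, the reduction in [KS26, Theorem 4.2] shows that the existence of a covering strategy is PSPACE-hard on graphs whose only simple cycles are self-loops in $V_1$. We claim that on such graphs $\mathsf{Up}$ implies $\mathsf{Sure}$, and so all three predicates coincide.

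Let $W$ be a region whose pockets are good. We prove $\mathsf{Sure}(w,k,T)$ for all $w\in W$, by induction on $k$ and then in reverse topological order. If $w\in V_2$, or if $w$ has a successor in $W\setminus\{w\}$, the inner induction applies. Otherwise, $\{w\}$ is a good pocket. Its leaving groups have covering strategies by the outer induction, and its staying agents take the self-loop forever. ∎

With a fixed number of agents, the existence of a covering strategy is in NP [KS26]. Junctions add a quantifier alternation.

**Theorem 4.2.** *For every fixed $k$, deciding whether a CG has lower value 1 is in $\Sigma_2^P$. The problem is $\Sigma_2^P$-hard for $k=3$.*

*Proof.* A *certificate* for $(v,k,T)$ lists candidate decompositions $(u_i,k_i,T_i)_{i\le l}$, at most one for each tuple $(u_1,\ldots,u_l)$, and includes a certificate for every listed triple. It is *valid* if these certificates are valid, and (C3) holds when junctions are defined by the listed decompositions only. By Theorem 3.1, a valid certificate exists iff $\mathsf{Low}(v,k,T)$ holds. For fixed $k$, certificates have polynomial size, and validity is in co-NP.

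For hardness, consider a CNF formula $\varphi(X,Y)$. It is $\Sigma_2^P$-hard to decide whether some assignment $\xi$ to $X$ makes $\varphi(\xi,Y)$ unsatisfiable. The initial vertex $v_0\in V_1$ has two successors, $a\in V_2$ and $b\in V_1$.

- From $a$, Disruptor picks $x\in X$. Then Coverer picks one of the sinks $t_x$ and $t_{\bar x}$.
- From $b$, Coverer picks a clause. Then Disruptor picks a literal $\ell$ in it and moves to $w_\ell\in V_1$. For a $Y$-literal, the successors of $w_\ell$ are $b$ and a sink $s_\ell$. For an $X$-literal, they are two sinks $s_\ell$ and $s'_\ell$.

Only the sinks $s_\ell$ and $s'_\ell$ are colored, each with its own color. The matching pairs are $\{s_y,s_{\bar y}\}$ for $y\in Y$, and $\{s_\ell,s'_\ell\}$ for $X$-literals $\ell$. Let $\beta_0$ be the resulting objectives. We add the objective $\alpha_a$, which consists of the sinks $t_\ell$. For each $X$-literal $\ell$, we also add $\alpha_\ell$, which consists of all sinks except $t_\ell$, $s_\ell$, and $s'_\ell$. In the co-Büchi case we complement the added sets.

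We first note that $\mathsf{Low}(v_0,j,T)$ holds iff the agents and $T$ can be divided between $a$ and $b$, possibly all to one side, so that each side used satisfies $\mathsf{Low}$. Indeed, if both $\mathsf{Low}(a,j,T)$ and $\mathsf{Low}(b,j,T)$ fail, then (C3) can hold only if $v_0$ is a fork. Groups placed at $v_0$ itself are divided by induction on $j$, and groups placed at the same vertex can be merged.

Now, $\alpha_a$ requires an agent at $a$, and $\beta_0$ requires two at $b$. The maximal sets that one agent can guarantee from $a$ are $\{\alpha_a\}\cup\{\alpha_\ell:\ell\text{ is false in }\xi\}$, for assignments $\xi$. So the lower value with three agents is 1 iff $\mathsf{Low}(b,2,T_\xi)$ holds for some $\xi$, where
$$T_\xi=\beta_0\cup\{\alpha_\ell:\ell\text{ is true in }\xi\}.$$

If $\xi$ extends to a satisfying assignment, let Disruptor pick only true literals. Then the only reachable matching pairs are $\{s_\ell,s'_\ell\}$ for true $X$-literals $\ell$, and they miss $\alpha_\ell$. So $T_\xi$ is never covered.

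If $\varphi(\xi,Y)$ is unsatisfiable, then every memoryless strategy picks a false $X$-literal $\ell$, or picks both $y$ and $\bar y$ for some $y\in Y$. In the first case, $w_\ell$ is a reachable fork. In the second, the SCC of $b$ contains $w_y$ and $w_{\bar y}$, and is a junction. Hence (C3) holds. ∎

**Theorem 4.3.** *For a fixed number of objectives, deciding whether a CG has lower value 1 is PTIME-complete.*

*Proof.* We compute $\mathsf{Low}(\cdot,j,T)$ for all $T\subseteq\beta$, for $j=1,\ldots,k$ in turn. In round $j$, label each vertex $w$ by the objectives that contain it, and by the pairs $(j',T')$ such that $j'<j$ and $\mathsf{Low}(u,j',T')$ holds for some $u\in\{w\}^+$.

As $k<m$, the number of labels is bounded by a constant. Whether a set is a junction depends only on the labels in it. So, once the forks are turned into sinks, the game in (C2) is a Muller game over these labels, and can be solved in polynomial time. Hardness holds for $k=1$, where CGs are two-player games [KS26, Section 6.2]. ∎

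## 5. The Undecidability of the Threshold Problem

We use the following result of Rote [Rot25, Theorem 1(b)]. There are six fixed rational stochastic $7\times7$ matrices $M_a$, for $a\in\Sigma$, such that it is undecidable, given a rational distribution $\pi$ on $[7]$, whether $(\pi M_w)(1)>1/7$ for some $w\in\Sigma^*$. Here, $M_w$ is the product of the matrices along $w$.

To keep the number of objectives fixed, we first replace the input $\pi$ by a word.

**Lemma 5.1.** *There are a finite set $Q$, a state $q_0\in Q$, finite alphabets $\Sigma\subseteq\Gamma$, rational stochastic matrices $(M_a)_{a\in\Gamma}$ on $Q$, and a rational $\eta\in[-1,1]^Q$ with the following property. Let $x_w$ be row $q_0$ of $M_w$. It is undecidable, given $u\in\Gamma^+$, whether $x_{uw}\cdot\eta>0$ for some $w\in\Sigma^*$.*

*Proof.* Add to Rote's automaton two states $q_0$ and $\bot$, which the letters of $\Sigma$ leave in place. Add a letter for each $b\in\{0,1\}^7$. From $q_0$, it leads to $q_0$ with probability $1/2$, to $q\in[7]$ with probability $b_q/14$, and otherwise to $\bot$. It leaves all other states in place. Let $\eta$ be $6/7$ on state 1, $-1/7$ on the other original states, and 0 on the new ones.

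Scale $\pi$ to a vector of integers below $2^L$. Let $u$ list their $L$ binary digits in parallel, most significant first. On $[7]$, the vector $x_u$ is this integer vector divided by $7\cdot2^L$. So $x_{uw}\cdot\eta$ is a positive multiple of $(\pi M_w)(1)-1/7$. ∎

**Theorem 5.2.** *Given $u\in\Gamma^+$, one can construct a two-agent CG $\mathcal G_u$, with a number of objectives that does not depend on $u$, such that:*

1. *If $x_{uw}\cdot\eta>0$ for some $w\in\Sigma^*$, then $\underline{\mathrm{val}}(\mathcal G_u)>1/2$.*
2. *Otherwise, $\underline{\mathrm{val}}(\mathcal G_u)=\overline{\mathrm{val}}(\mathcal G_u)=1/2$.*

*Hence, for two agents and some fixed number of objectives, it is undecidable whether the lower value exceeds $1/2$, and likewise for the upper value.*

Intuitively, the agents spell a word together. At any point, they may ask Disruptor to sample the current state of the automaton, or to sample a bit that indicates whether the next state is $q$. By parting, they can compare the bit with the current state or with the next one.

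The graph cannot remember when the agents parted, so they could also compare answers from distant rounds. To make this unprofitable, Disruptor may stop the play after each letter. Further comparisons force her to do so with probability exactly $1/2$.

*Proof.* We first describe a game with numerical payoffs, and then turn it into a CG.

**The graph.** Let $u=u_1\cdots u_L$. There are positions $j\in\{0,\ldots,L+1\}$. For $j<L$, the only letter *allowed* at $j$ is $u_{j+1}$. For $j\ge L$, the allowed letters are those of $\Sigma$. The next position is $j'=j+1$ for $j\le L$, and $j'=L$ for $j=L+1$. We write $p$ for the parity of $j$, so that of $j'$ is $1-p$.

There are two kinds of *terminals*. For $p,z\in\{0,1\}$, $a\in\Gamma$, and $q\in Q$:

- the *left* terminals are $\mathsf{claim}(p,a,q,z)$, $\mathsf{rate}(p)$, $\mathsf{acc}(p)$, and $\mathsf{quit}(p,a)$;
- the *right* terminals are $\mathsf{state}(p,q)$ and $\mathsf{stop}(p,a)$.

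Every position $j$ has a vertex $c_j\in V_1$, and $c_0$ is initial. The successors of $c_j$ are the following, where $a$ is allowed at $j$ and $q\in Q$.

- A vertex $r_j\in V_2$. It leads to $\mathsf{state}(p,q')$ for all $q'\in Q$, except that $r_0$ leads only to $\mathsf{state}(0,q_0)$.
- Vertices $\ell_{j,a,q}\in V_2$. They lead to $\mathsf{claim}(p,a,q,0)$ and $\mathsf{claim}(p,a,q,1)$.
- Vertices $d_{j,a}\in V_2$. They lead to $c_{j'}$ and to $s_{p,a}\in V_1$, whose successors are $\mathsf{quit}(p,a)$ and $\mathsf{stop}(p,a)$. An agent sent to $s_{p,a}$ is *stopped*.
- The terminal $\mathsf{rate}(p)$ and, if $j\ge L$, the terminal $\mathsf{acc}(p)$.

**The payoff.** The payoff $\psi$ depends on the terminals reached by the two agents, in either order.

| Left | Right | $\psi$ |
|---|---|---|
| $\mathsf{claim}(p,a,q,z)$ | $\mathsf{state}(p,q')$ | $M_a(q',q)-z$ |
| $\mathsf{claim}(p,a,q,z)$ | $\mathsf{stop}(p,a)$ | $z/2$ |
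| $\mathsf{claim}(p,a,q,z)$ | $\mathsf{state}(1-p,q')$ | $z/2-\mathbf 1[q'=q]$ |
| $\mathsf{rate}(p)$ | $\mathsf{stop}(p,a)$ | $-1$ |
| $\mathsf{rate}(p)$ | $\mathsf{state}(1-p,q')$ | $1$ |
| $\mathsf{acc}(p)$ | $\mathsf{state}(p,q')$ | $\eta(q')$ |
| $\mathsf{quit}(p,a)$ | $\mathsf{stop}(p,a)$ | $0$ |

In all other cases, including when an agent reaches no terminal, $\psi=-3$. We call this the *penalty*. Note that always $\psi\le1$.

**The CG.** Let $K$ be a positive integer such that $K(\psi+3)/6$ is always an integer. Left terminals belong to Coverer and right ones to Disruptor. A terminal $t$ leads to $K$ sinks $(t,b)$, for $0\le b<K$. Only the sinks are colored, each with its own color. For a left $t$ and a right $t'$, the sinks $(t,b)$ and $(t',b')$ match iff
$$(b+b')\bmod K<K\,\frac{\psi(t,t')+3}{6}.$$
No other sinks match. The colors and the matching do not depend on $u$, and so neither does the number of objectives.

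If either player picks her last move uniformly and independently of everything else, the probability of coverage is $1/2+\mathbb E[\psi]/6$. We may thus reason about $\mathbb E[\psi]$.

**A strategy for Disruptor.** Assume that $x_{uw}\cdot\eta\le0$ for all $w\in\Sigma^*$. Disruptor makes independent choices after different histories. When $c_j$ has been reached by spelling a word $w$, she draws $q'$ from $x_w$ at $r_j$, picks $z=1$ with probability $x_{wa}(q)$ at $\ell_{j,a,q}$, and stops with probability $1/2$ at $d_{j,a}$.

Fix $F$. If the agents do not part at a vertex $c_j$, the payoff is 0 or $-3$. Condition on their parting at $c_j$ after a given history, which spells $w$. There are three cases.

*Both agents move to $d$-vertices.* The two letters differ. With probability $1/4$ both agents are stopped, which gives the penalty. So the expected payoff is at most $-3/4+3/4=0$.

*Neither agent moves to a $d$-vertex.* The pair $\ell_{j,a,q},r_j$ has expected payoff $(x_wM_a)(q)-x_{wa}(q)=0$. The pair $\mathsf{acc}(p),r_j$ has expected payoff $x_w\cdot\eta\le0$, since then $w\in u\Sigma^*$. All other pairs give the penalty.

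*Exactly one agent moves to a $d$-vertex, say $d_{j,a}$.* If the other agent moves neither to some $\ell_{j,a,q}$ nor to $\mathsf{rate}(p)$, then being stopped gives the penalty, and the expected payoff is negative. Consider the two remaining options, and let $\zeta=x_{wa}(q)$ in the first.

If the agent is stopped, the expected payoff is at most $\zeta/2$ and $-1$, respectively. If it reaches $c_{j'}$ and moves to $r_{j'}$, the expected payoff is $-\zeta/2$ and $1$, respectively. Any other move from $c_{j'}$ gives the penalty with probability at least $1/2$, through a left terminal or a stop of the wrong parity. Such a move yields at most $-1$, and is no better. So in both options the expected payoff is at most 0.

Hence $\overline{\mathrm{val}}(\mathcal G_u)\le1/2$.

**Strategies for Coverer.** Consider a word $a_1\cdots a_N\in u\Sigma^*$. For $0\le i\le N$, let $h_i$ be the history that spells $a_1\cdots a_i$ and ends in a vertex $c_j$. Below, $j$ is this position and $a=a_{i+1}$. Given $\nu$, define:

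- $y_i(q)$, the probability that $f$ is consistent with $h_i$ and picks $q$ after $h_ir_j$;
- $z_i(q)$, the probability that $f$ is consistent with $h_i$ and picks $z=1$ after $h_i\ell_{j,a,q}$.

The sum $|y_i|$ of the entries of $y_i$ is the probability that $f$ is consistent with $h_i$. The vector $y_0$ is the unit vector of $q_0$.

We define finitely many pure strategies, called *tests*. In a test, both agents follow $h_i$. If they are stopped on the way, they take $\mathsf{quit}$ and $\mathsf{stop}$, with payoff 0. Otherwise, they part as in the table below. To *advance* is to move to $d_{j,a}$, and then take $\mathsf{stop}(p,a)$ if stopped and move to $r_{j'}$ if not.

| Index | Agent 1 | Agent 2 | $\mathbb E[\psi]$ |
|---|---|---|---|
| $i<N$ | $\ell_{j,a,q}$ | $r_j$ | $(y_iM_a)(q)-z_i(q)$ |
| $i<N$ | $\ell_{j,a,q}$ | advance | $z_i(q)/2-y_{i+1}(q)$ |
| $i<N$ | $\mathsf{rate}(p)$ | advance | $2\lvert y_{i+1}\rvert-\lvert y_i\rvert$ |
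| $i=N$ | $\mathsf{acc}(p)$ | $r_j$ | $y_N\cdot\eta$ |

The last column follows from linearity of expectation, and so holds however $\nu$ correlates its choices.

Suppose that all these expectations are at most 0. The first two rows give $y_{i+1}\ge y_iM_a/2$ in every coordinate. The third gives $|y_{i+1}|\le|y_i|/2=|y_iM_a|/2$. Therefore $y_{i+1}=y_iM_a/2$, and so $y_N=2^{-N}x_{a_1\cdots a_N}$. The last row now gives $x_{a_1\cdots a_N}\cdot\eta\le0$.

Thus, if $x_{a_1\cdots a_N}\cdot\eta>0$, then against every $\nu$ some test has positive expected payoff. The tests depend on finitely many choices of $f$, so they form a finite matrix game. By the minimax theorem, one mixture of tests has expected payoff at least a positive constant against every $f$. This proves (1).

Finally, whatever $u$ is, the tests with $i=0$ cannot all have negative expected payoff. Otherwise, the first two rows give $|y_1|>1/2$ and the third gives $|y_1|<1/2$. By the minimax theorem again, $\underline{\mathrm{val}}(\mathcal G_u)\ge1/2$. This completes the proof of (2). ∎

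Whether a CG is determined in pure strategies can be decided by solving the two problems of [KS26]. The analogous question for mixed strategies cannot.

**Theorem 5.3.** *For two agents and some fixed number of objectives, it is undecidable whether a CG has a value.*

*Proof.* Let Disruptor choose, at a new initial vertex, between $\mathcal G_u$ and the game of Theorem 2.1 with $r=2$. The two games use disjoint colors. The agents see this choice, so each value of the new game is the minimum of the corresponding values of its parts. The lower value is thus $1/2$, and the upper value is $\overline{\mathrm{val}}(\mathcal G_u)$. They are equal exactly in case (2) of Theorem 5.2. ∎

## 6. Discussion

With pure strategies, the central difficulty in CGs is to decide where to decompose the objectives. With shared randomness, Coverer can also conceal when she does so. This lets her decompose them across a recurring set of vertices, and by Theorem 3.1 it accounts for every game she wins limit-surely. The qualitative problems remain in PSPACE, while the threshold $1/2$ is undecidable, although the graph has no chance vertices.

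Several questions remain open. The gap above $1/2$ in Theorem 5.2 depends on the length of the witnessing word, so the theorem does not rule out approximating the values. We have not determined the exact complexity of lower value 1 for two agents, or of upper value 1 when $k$ or $|\beta|$ is fixed. Finally, our Disruptor may correlate her responses to different histories, and the definition of the lower value lets the agents share coins. It would be interesting to know which threshold problems become decidable when the agents randomize privately.
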